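\documentclass[10pt,twocolumn,journal]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\bar 1}
\newcommand{\C}{\mathcal C}
\newcommand{\Rts}{R_{\mathrm{ts}}}
\newcommand{\Rcb}{R_{\mathrm{cb}}}
\newcommand{\Rd}{R_{\mathrm{d}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Ultimate Opinions in Type-Symmetric Signed Networks: Their Range and the Boomerang Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Altafini's model of opinion formation, reciprocal and persistently connected interactions make the opinions agree in modulus, however the friendly and hostile ties vary in time. Convergence criteria do not tell which limits can occur. We answer this question for type-symmetric graphs, in which any two agents may interact and their mutual influences have the same sign and differ by at most a factor $K$. For every number of agents $N\ge2$, every $K\ge1$, every initial state and every prescribed division into camps, we compute the supremum of the ultimate modulus and show that all smaller values occur. In particular, a community that is unanimous at $1$ can be led to a consensus arbitrarily close to an explicit number $-b_N$, and to none below it. Here $1-b_N\sim2/\sqrt{\pi N}$ for $K=1$, while $1-b_N$ is of order $NK^{-N}$ for fixed $K>1$. For cut-balanced graphs we obtain two-sided bounds; the upper one is exact if agents may also damp their own opinions. For symmetric graphs, a total hostility of $h$ per agent cannot bring the mean of initially unit opinions below $(1-h)/(1+h)$, which is sharp as $N\to\infty$.
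\end{abstract}

\section{Introduction}

A cooperative consensus protocol keeps the agents within the convex hull of their initial values. If the couplings are symmetric, it also preserves their average. The outcome of a discussion is then known in advance, although one may know nothing about who will talk to whom, and when.

Social groups also contain hostile ties. In the model introduced by Altafini \cite{Altafini}, an agent moves towards the opinions of its friends and towards the negated opinions of its enemies. Proskurnikov, Matveev and Cao \cite{PMC} examined this model over time-varying graphs, where friends may become enemies and enemies may be reconciled. They proved that over a cut-balanced and essentially strongly connected graph the opinions always reach \emph{modulus consensus}: they converge to a vector $\xi\rho$, where $\xi\ge0$ and the signs $\rho_i=\pm1$ describe two camps. The type-symmetric case was also treated in \cite{Lifting}, and further convergence criteria and rates are given in \cite{Meng,Liu,PC}.

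These results describe the type of the limit. Its value depends on the whole history of the interactions, and is noted in \cite[Section III]{PMC} to be hard to find. In this paper we ask \emph{which limits are possible} when only the initial opinions and the degree of reciprocity are known. We have not seen this question considered. Its simplest instance concerns a collective form of the \emph{boomerang effect} \cite{Hovland}, one of the phenomena motivating \cite{PMC}. Suppose that everybody starts with the opinion $1$ and all influences are mutual. Can temporary quarrels make the community agree on a negative opinion, and how close to $-1$ can it be?

Our main result computes the supremum of the possible values of $\xi$, for any initial state and any $\rho$, over all essentially strongly connected type-symmetric graphs with a given constant $K$. The supremum is approached when each pair of agents meets at most once, in an explicit order, and the graph then becomes static. With symmetric ties, three unanimous agents can be taken from $1$ arbitrarily close to $-1/6$, four to $-5/16$, and $N$ to about $-1+2/\sqrt{\pi N}$, but no further. For any fixed $K>1$ the distance to $-1$ is exponentially small in $N$. For cut-balanced graphs we obtain two-sided bounds, and the exact value when self-damping is allowed. For symmetric graphs we also find, asymptotically in $N$, the least amount of hostility that a given reversal requires.

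The closest earlier work concerns unsigned averaging with a conserved total. The extreme states attainable by pairwise averaging were studied in \cite{Zylka,Thon,Hay}. They arise from averaging values that are neighbors in the ordering, and correspond to commutation classes of reduced words. Pairwise operations suffice in continuous time as well \cite{LK}. Counter-current schedules exchange the contents of two groups of $n$ vessels up to a fraction of order $n^{-1/2}$ \cite{Recall,FR}, and Fritz and Rivera \cite{FR} found the optimal transfer between two groups of tanks for arbitrary initial levels. Our schedules follow this counter-current idea. For $K=1$, the lifting of \cite{Lifting} turns a signed network into $2N$ such tanks, so in this case the upper bound $U_0$ below and the order $N^{-1/2}$ are known in substance. That bound, however, lets an agent average with its own mirror image, and it is not the optimum of Altafini's model: for three agents it gives $3/8$ instead of $1/6$. For $K>1$ the admissible graphs have no common conserved linear quantity, and the cited results do not apply. We prove optimality by means of a piecewise linear Lyapunov function that depends on the signs of the opinions. It uses the ordering of moduli from \cite{PMC} and the geometric weights of Hendrickx and Tsitsiklis \cite{HT}.

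Section~\ref{sec.prelim} fixes the terminology, and Section~\ref{sec.setup} poses the problem. The main results are stated in Section~\ref{sec.main} and applied to the boomerang effect in Section~\ref{sec.apply}. The proofs are collected in Section~\ref{sec.proof}.

\section{Preliminaries}\label{sec.prelim}

We write $m:n$ for $\{m,\ldots,n\}$, $\one$ for the vector of ones, $|x|_\infty=\max_i|x_i|$ and $a^-=\max(-a,0)$. Inequalities between vectors are entrywise. For $\rho\in\{\pm1\}^N$ we put $D_\rho=\diag(\rho_1,\ldots,\rho_N)$.

\subsection{Time-varying signed graphs}

A \emph{graph} on $N\ge2$ nodes is a measurable, locally bounded matrix function $A(t)=(a_{ij}(t))$, $t\ge0$. As in \cite{Altafini,PMC}, we always assume that $a_{ii}=0$ and that opposite arcs do not disagree in sign: $a_{ij}a_{ji}\ge0$. The Laplacian $L[A]$ has off-diagonal entries $-a_{ij}$ and diagonal entries $\sum_j|a_{ij}|$.

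The graph is \emph{structurally balanced} at time $t$ if some $\rho\in\{\pm1\}^N$ satisfies $\rho_i\rho_ja_{ij}(t)\ge0$ for all $i,j$. It is \emph{essentially strongly connected} (ESC) if the arcs with $\int_0^\infty|a_{ij}|\,dt=\infty$ form a strongly connected digraph.

\subsection{Reciprocity conditions}

Fix $K\ge1$. The graph is \emph{$K$-type-symmetric} if
\begin{equation}\label{eq.ts}
|a_{ij}(t)|\le K|a_{ji}(t)|\qquad\forall i,j,\ \forall t\ge0.
\end{equation}
It is \emph{$K$-cut-balanced} if, for all $S\subset1:N$ and $t\ge0$,
\begin{equation}\label{eq.cb}
\sum_{i\in S,\,j\notin S}|a_{ij}(t)|\le K\sum_{i\in S,\,j\notin S}|a_{ji}(t)|.
\end{equation}
Condition \eqref{eq.ts} implies \eqref{eq.cb}. For $K=1$ they define symmetric and weight-balanced graphs, respectively. We associate with $K$ the numbers
\[
p=\frac K{K+1},\quad q=\frac1{K+1},\quad Z=\sum_{i=1}^NK^{i-1},
\]
the weights $w_i=K^{i-1}/Z$, and the inner product $\langle y,z\rangle=\sum_iw_iy_iz_i$.

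\section{Problem Setup}\label{sec.setup}

The opinions $x_1,\ldots,x_N\in\R$ obey the protocol $\dot x=-L[A(t)]x$, that is,
\begin{equation}\label{eq.proto}
\dot x_i=\sum_{j=1}^N|a_{ij}(t)|\,(x_j\sgn a_{ij}(t)-x_i).
\end{equation}
We also consider the \emph{damped} protocol
\begin{equation}\label{eq.damped}
\dot x=-L[A(t)]x-\diag(d_1(t),\ldots,d_N(t))\,x,
\end{equation}
where the functions $d_i\ge0$ are measurable and locally bounded. The damping terms are those that negative self-loops would contribute.

Along any solution of \eqref{eq.proto} the norm $|x(t)|_\infty$ does not increase \cite[Lemma 3]{PMC}. If the graph is cut-balanced and ESC, there are $\rho\in\{\pm1\}^N$ and $v\in\R^N$ such that
\begin{equation}\label{eq.limit}
\lim_{t\to\infty}x(t)=\rho\,v^Tx(0)
\end{equation}
for all solutions \cite[Lemma 1 and Theorem 3]{PMC}. We now fix the initial state and let the graph vary.

\begin{defn}
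A vector is \emph{attainable} from $\hat x$ in a class of protocols if it is the limit of the solution with $x(0)=\hat x$ for some protocol of this class whose graph is ESC. For $\rho\in\{\pm1\}^N$, let
\[
R(\hat x,\rho)=\sup\{\xi\ge0:\ \xi\rho\text{ is attainable from }\hat x\}.
\]
We write $\Rts$ and $\Rcb$ for the classes of protocols \eqref{eq.proto} with $K$-type-symmetric and $K$-cut-balanced graphs, and $\Rd$ for the class of protocols \eqref{eq.damped} with $K$-cut-balanced graphs.
\end{defn}

No restriction is placed on which pairs of agents may interact.

\begin{lemma}\label{lem.star}
In each of the three classes the zero vector is attainable, and so is $\xi\rho$ whenever $0<\xi<R(\hat x,\rho)$.
\end{lemma}

By \eqref{eq.limit} and Lemma~\ref{lem.star}, the attainable set of \eqref{eq.proto} is a union of $2^N$ segments issuing from the origin. The function $R$ determines it, apart from the question of whether the outer endpoints belong to it.

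Both reciprocity and time variation matter here. Without reciprocity, one agent can copy the most extreme opinion of another with either sign and then pass it on to everybody, so any modulus below $|\hat x|_\infty$ is compatible with any camps. Over a static graph, on the other hand, a nonzero consensus is an equilibrium only if there are no negative arcs, so a unanimous opinion is never reversed.

\section{Main Results}\label{sec.main}

We first define two functions $U_0$ and $U_1$ by a finite procedure. Subsection~\ref{subsec.ts} shows that $U_1$ solves the problem for type-symmetric graphs. Subsection~\ref{subsec.cb} uses both functions to treat cut-balanced graphs.

\subsection{A sorting procedure}

An \emph{ordered representation} of $x\in\R^N$ consists of a permutation $k$ of $1:N$, a \emph{word} $\sigma\in\{\pm1\}^N$ and a vector $M$ such that
\begin{equation}\label{eq.rep}
x_{k(i)}=\sigma_iM_i,\qquad0\le M_1\le\ldots\le M_N.
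\end{equation}
The vector $M$ of sorted moduli is unique. We put $E(x)=\langle\one,M\rangle$; for $K=1$ this is the mean modulus.

The following \emph{moves} act on words.
\begin{itemize}
\item Move $0$ is admissible if $\sigma_1=-1$. It replaces this letter by $+1$.
\item Move $r\in1:(N-1)$ is admissible if $\sigma_r=+1$ and $\sigma_{r+1}=-1$. It exchanges these two letters.
\end{itemize}
Each admissible move decreases $n(\sigma)=\sum_{i:\sigma_i=-1}i$ by one. Every word other than $\one$ admits a move, at its first negative letter. Hence any maximal sequence $r_1,\ldots,r_n$ of successively admissible moves has length $n=n(\sigma)$ and ends at $\one$. We call it a \emph{sorting sequence} for $\sigma$.

Given $\theta\in\{0,1\}$, we attach to the moves linear maps of $\R^N$, which change only the entries shown:
\begin{equation}\label{eq.P}
\begin{aligned}
P_0&:\ z_1\mapsto-\theta z_1,\\
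P_r&:\ (z_r,z_{r+1})\mapsto(u,u),\quad u=qz_r+pz_{r+1}.
\end{aligned}
\end{equation}
Define
\begin{equation}\label{eq.U}
U_\theta(x)=\langle\one,\,P_{r_n}\cdots P_{r_1}M\rangle.
\end{equation}
This number is computed in $O(N^2)$ arithmetic operations.

\begin{lemma}\label{lem.U}
The value \eqref{eq.U} depends neither on the ordered representation of $x$ nor on the sorting sequence. The function $U_\theta$ is piecewise linear and Lipschitz, and $U_\theta(\xi\one)=\xi$ for $\xi\ge0$.
\end{lemma}

\subsection{Type-symmetric graphs}\label{subsec.ts}

\begin{theorem}\label{thm.ts}
For all $N\ge2$, $K\ge1$, $\hat x\in\R^N$ and $\rho\in\{\pm1\}^N$,
\[
\Rts(\hat x,\rho)=U_1(D_\rho\hat x).
\]
The vector $\Rts(\hat x,\rho)\rho$ is approached by the limits of solutions over $K$-type-symmetric graphs of the following form. First, some pairs $\{i,j\}$ interact one after another, each at most once and with the sign $-\rho_i\rho_j$. After that the graph is a static bidirectional path through all nodes, whose edges have the signs $\rho_i\rho_j$.
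\end{theorem}

In the preliminary stage, therefore, future allies quarrel and future enemies cooperate. These graphs are structurally balanced at every instant, so requiring instantaneous structural balance would not reduce a positive supremum.

\emph{Example 1.} Let $N=3$, $K=1$, $\hat x=\one$ and $\rho=-\one$. The word $-\one$ has the sorting sequence $0,1,0,2,1,0$. For $\theta=1$ it takes $M=\one$ to $(-\frac14,\frac14,\frac12)$, so $U_1(-\one)=\frac16$. The corresponding schedule consists of long quarrels of the pairs $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$:
\[
(1,1,1)\to(0,0,1)\to(-\tfrac12,0,\tfrac12)\to(-\tfrac12,-\tfrac14,\tfrac14).
\]
Reconciliation then gives a consensus close to $-\frac16$. By Theorem~\ref{thm.ts}, no symmetric ESC graph gives a consensus below $-\frac16$. The same computation with $\theta=0$ gives $U_0(-\one)=\frac38$.

\begin{remark}
Let $\mathcal V$ be the set of vectors $v$ that occur in \eqref{eq.limit} with $\rho=\one$ for $K$-type-symmetric ESC graphs. For $\rho=\one$, the graphs in Theorem~\ref{thm.ts} lead to consensus from every initial state. Since also $U_1\ge0$, the theorem gives $U_1(x)=\sup_{v\in\mathcal V}v^Tx$. Hence $U_1$ is convex, and the closed convex hull of $\mathcal V$ is the polytope with support function $U_1$.
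\end{remark}

\subsection{Cut-balanced graphs}\label{subsec.cb}

\begin{theorem}\label{thm.cb}
Let $N\ge2$, $K\ge1$ and $x=D_\rho\hat x$. Then
\begin{equation}\label{eq.chain}
U_1(x)\le\Rcb(\hat x,\rho)\le\Rd(\hat x,\rho)=U_0(x)\le E(x).
\end{equation}
These bounds determine the loss $E-\Rcb$ within a factor of two:
\begin{equation}\label{eq.factor}
E(x)-U_1(x)\le2\,(E(x)-U_0(x)).
\end{equation}
If $K=1$, then also $U_0(x)-U_1(x)\le|x|_\infty/N$.
\end{theorem}

We do not find $\Rcb$ exactly. The next example shows that it can exceed $\Rts$.

\emph{Example 2.} The directed triangle
\[
\dot x_1=x_2-x_1,\quad\dot x_2=x_3-x_2,\quad\dot x_3=-x_1-x_3
\]
is $1$-cut-balanced. For $x(0)=\one$ the mean opinion equals
\[
\tfrac19e^{-2t}+\tfrac89e^{-t/2}\cos(\sqrt3\,t/2),
\]
which is less than $-0.169$ at $t=3$. Switching at this moment to a connected symmetric cooperative graph, we get $\Rcb(\one,-\one)>0.169>\frac16$.

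\section{Applications: The Boomerang Effect}\label{sec.apply}

We now consider a community that is initially unanimous, $x(0)=\one$.

\subsection{Splitting and reversing a unanimous opinion}

Put $b_N=\Rts(\one,-\one)$, so that $-b_N$ is the infimum of the consensus values attainable over $K$-type-symmetric graphs. Let $\varphi_j=\frac1{j+1}\binom{2j}jp^jq^{j+1}$, $c_1=1$ and
\begin{equation}\label{eq.c}
c_l=1-\sum_{j=0}^{l-2}\varphi_j\,(1+c_{l-1-j}),\qquad l\ge2.
\end{equation}

\begin{theorem}\label{thm.unan}
One has $0\le c_l\le1$ for all $l$. If $\rho$ has $\nu$ negative entries, then
\begin{equation}\label{eq.split}
\Rts(\one,\rho)=1-\frac2Z\,(c_1+\ldots+c_\nu).
\end{equation}
For $K=1$,
\begin{equation}\label{eq.b1}
\begin{split}
b_N&=1-\frac2{4^N}\binom{2N}N-\frac{1+c_N}{2N}\\
&=1-\frac2{\sqrt{\pi N}}-\frac1{2N}+O(N^{-3/2}).
\end{split}
\end{equation}
For fixed $K>1$ and $N\to\infty$,
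\begin{equation}\label{eq.bK}
b_N=1-\frac{2(K-1)^2}{K+1}\cdot\frac{N+O(1)}{K^N}.
\end{equation}
\end{theorem}

For $K=1$ the first values are $b_2=0$, $b_3=\frac16$, $b_4=\frac5{16}$ and $b_5=\frac{63}{160}$. Complete reversal turns out to be the case with the largest loss.

\begin{corollary}\label{cor.all}
For all $\hat x$ and $\rho$,
\[
E(\hat x)-(1-b_N)|\hat x|_\infty\le\Rts(\hat x,\rho)\le\Rcb(\hat x,\rho)\le E(\hat x).
\]
\end{corollary}

The first inequality is an equality for $\hat x=\one$, $\rho=-\one$. Since $b_N\to1$, the initial signs impose almost no constraint on the attainable limits of a large community. Any division into camps can be reached with an ultimate modulus close to $E(\hat x)$, a number that depends on the initial moduli only.

\subsection{The amount of hostility}

The schedules of Theorem~\ref{thm.ts} use many long quarrels. To see how much conflict is needed, define the \emph{hostility per agent}
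\[
H[A]=\frac1N\int_0^\infty\sum_{i,j}a_{ij}^-(t)\,dt.
\]

\begin{theorem}\label{thm.budget}
Let $x(0)=\one$ and $0<h<\infty$. If the graph in \eqref{eq.proto} is symmetric and $H[A]\le h$, then
\begin{equation}\label{eq.budget}
\frac1N\sum_{i=1}^Nx_i(t)\ge\frac{1-h}{1+h}\qquad\forall t\ge0.
\end{equation}
Conversely, for any $\varepsilon>0$ and all sufficiently large $N$, some symmetric ESC graph with $H[A]\le h$ leads to a consensus value below $\frac{1-h}{1+h}+\varepsilon$.
\end{theorem}

Thus, with symmetric ties, a negative consensus requires more than one unit of hostility per agent, and any fixed larger amount suffices in a large community. The fraction $h/(1+h)$ of the way from $1$ to $-1$ is the classical effectiveness of a balanced counterflow heat exchanger \cite{Kays}, which our construction imitates.

\begin{remark}
There is no such threshold for $K>1$. Let only $m$ agents go through the preliminary stage of Theorem~\ref{thm.ts} with $\rho=-\one$. Place them, in their final order, at the $m$ heaviest positions of the path \eqref{eq.path} below. The other positions have total weight at most $K^{-m}$, so the consensus value can be made smaller than $-b_m+3K^{-m}$. The total hostility does not depend on $N$.
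\end{remark}

\section{Proofs}\label{sec.proof}

After proving Lemmas~\ref{lem.star} and~\ref{lem.U}, we show that $U_\theta$ is a Lyapunov function (Subsection~\ref{subsec.lyap}) and construct the matching schedules (Subsection~\ref{subsec.sched}). We then evaluate $U_\theta$ on sign vectors, which gives Theorem~\ref{thm.unan} and is also needed for Theorem~\ref{thm.cb}. The proof of Theorem~\ref{thm.budget} is independent of the rest.

The gauge transformation $x\mapsto D_\rho x$, $A\mapsto D_\rho AD_\rho$ \cite{Altafini} preserves each of the three classes of protocols. Hence
\begin{equation}\label{eq.gauge}
R(\hat x,\rho)=R(D_\rho\hat x,\one).
\end{equation}

\subsection{Proofs of Lemmas~\ref{lem.star} and~\ref{lem.U}}

\begin{IEEEproof}[Proof of Lemma~\ref{lem.star}]
The complete graphs with all weights $-1$ and all weights $+1$ have the Laplacians $(N-2)I+\one\one^T$ and $NI-\one\one^T$. These commute and sum to $2(N-1)I$. Using each graph for a time $\tau$ therefore multiplies the state by $e^{-2(N-1)\tau}$. By running these two stages before a given protocol, we multiply its limit by any prescribed number in $(0,1]$. Repeating them forever with $\tau=1$ gives the limit $0$.
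\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem.U}]
Each $P_r$ is self-adjoint for $\langle\cdot,\cdot\rangle$. For $r=0$ this is clear. For $r\ge1$, the positions $r,r+1$ contribute to $\langle y,P_rz\rangle$ the symmetric expression
\[
(w_r+w_{r+1})(qy_r+py_{r+1})(qz_r+pz_{r+1}).
\]
So \eqref{eq.U} can be written as
\begin{equation}\label{eq.dual}
U_\theta(x)=\langle y^\sigma,M\rangle,\qquad y^\sigma=P_{r_1}\cdots P_{r_n}\one.
\end{equation}

We show by induction on $n(\sigma)$ that $y^\sigma$ does not depend on the sorting sequence. For $n(\sigma)=0$ there is nothing to prove. Denote by $r\sigma$ the result of an admissible move $r$. By the induction hypothesis, all sequences starting with $r$ give the vector $P_ry^{r\sigma}$. Let $r<s$ both be admissible for $\sigma$. Move $r$ requires $\sigma_{r+1}=-1$, whereas move $r+1$ requires $\sigma_{r+1}=+1$, so $s\ge r+2$. The two moves thus involve disjoint positions. They can be made in either order with the same result $\sigma'$, and $P_rP_s=P_sP_r$. Hence
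\[
P_ry^{r\sigma}=P_rP_sy^{\sigma'}=P_sy^{s\sigma},
\]
which completes the induction. In particular, $y^\sigma=P_ry^{r\sigma}$ for every admissible $r$.

The words of two ordered representations of $x$ differ by permutations within blocks of equal $M_i$ and by changes of letters in the block where $M_i=0$. One is therefore obtained from the other by exchanging unequal adjacent letters at positions with $M_r=M_{r+1}$ and by changing the first letter when $M_1=0$. Each of these operations is a move $r$, or its inverse, with $P_rM=M$. It preserves \eqref{eq.dual}, because $\langle P_ry^{r\sigma},M\rangle=\langle y^{r\sigma},M\rangle$.

Thus $U_\theta$ is well defined. It is linear on each closed convex cone $\Gamma_{k,\sigma}$ of vectors satisfying \eqref{eq.rep} with given $k,\sigma$. These finitely many cones cover $\R^N$, so any line segment splits into finitely many pieces, each lying in one cone. Hence $U_\theta$ is Lipschitz. The last claim follows by taking $\sigma=\one$.
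\end{IEEEproof}

\subsection{Some technical lemmas and a Lyapunov function}\label{subsec.lyap}

Introduce the cones
\begin{align*}
\C_0&=\{z:\ 0\le z_1\le z_2\le\ldots\le z_N\},\\
\C_1&=\{z:\ |z_1|\le z_2\le\ldots\le z_N\}\supset\C_0.
\end{align*}

\begin{lemma}\label{lem.cone}
The maps \eqref{eq.P} take $\C_\theta$ into itself, and $P_1z$ has a nonnegative first entry for $z\in\C_\theta$. In particular, $y^\sigma\in\C_\theta$ for every word $\sigma$.
\end{lemma}
\begin{IEEEproof}
For $P_0$ the claim is evident. For $r\ge1$ the new value $u$ lies in $[z_r,z_{r+1}]$. If $r\ge2$, this preserves all the defining inequalities. If $r=1$, it remains to note that $u\ge(p-q)z_2\ge0$. Finally, $\one\in\C_\theta$.
\end{IEEEproof}

\begin{lemma}\label{lem.compare}
Apply the maps of a sorting sequence, in the direct or in the reverse order, to a vector of $\C_0$. Let $z^\theta$ be the current vector for the parameter $\theta$. Then $z_1^1\ge0$ whenever $P_0$ is about to be applied, and $z^1\le z^0$ at every stage.
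\end{lemma}
\begin{IEEEproof}
Move $0$ requires the first letter to be negative and makes it positive, and only move $1$ can make it negative again. So any two $0$'s in the sequence are separated by a $1$. The entry $z_1^1$ is changed only by $P_0$ and $P_1$. It is nonnegative at the start and, by Lemma~\ref{lem.cone}, after each $P_1$. This proves the first claim. The inequality $z^1\le z^0$ is preserved by the nonnegative matrices $P_r$, $r\ge1$. It is preserved by $P_0$ too, since the new first entries are $-z_1^1\le0$ and $0$.
\end{IEEEproof}

The upper bounds in Theorems~\ref{thm.ts} and~\ref{thm.cb} come from the following lemma. It needs no connectivity assumption.

\begin{lemma}\label{lem.lyap}
If the graph is $K$-type-symmetric, then $U_1$ does not increase along solutions of \eqref{eq.proto}. If the graph is $K$-cut-balanced, then $U_0$ does not increase along solutions of \eqref{eq.damped}.
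\end{lemma}
\begin{IEEEproof}
The function $U_\theta(x(t))$ is locally Lipschitz. Fix $k$ and $\sigma$, and put $g_i=w_iy_i^\sigma$. On the set $\{t:x(t)\in\Gamma_{k,\sigma}\}$, the function $U_\theta(x(t))$ coincides with
\[
\ell(t)=\sum_ig_i\sigma_ix_{k(i)}(t).
\]
The derivatives of these two functions agree at every non-isolated point of the set at which both exist, hence almost everywhere on it. Finitely many such sets cover $[0,\infty)$. It therefore suffices to show that $\dot\ell(t)\le0$ whenever $x(t)\in\Gamma_{k,\sigma}$ and the differential equation holds at $t$.

By Lemma~\ref{lem.cone},
\begin{equation}\label{eq.g}
g_j\ge K|g_i|\qquad\text{for }i<j.
\end{equation}
Put $\alpha_{ij}=|a_{k(i)k(j)}|$ and $\epsilon_{ij}=\sigma_i\sigma_j\sgn a_{k(i)k(j)}$. In view of \eqref{eq.rep},
\begin{equation}\label{eq.ldot}
\dot\ell=\sum_{i,j}g_i\alpha_{ij}(\epsilon_{ij}M_j-M_i)-\sum_ig_id_{k(i)}M_i,
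\end{equation}
where the last sum is absent for the protocol \eqref{eq.proto}.

Let $\theta=1$, let the graph be $K$-type-symmetric, and take $i<j$. Either $\alpha_{ij}=\alpha_{ji}=0$, or both are positive and $\epsilon_{ij}=\epsilon_{ji}=\epsilon\in\{\pm1\}$. In the latter case the terms $(i,j)$ and $(j,i)$ of \eqref{eq.ldot} add up to
\[
(M_j-\epsilon M_i)\,(\epsilon g_i\alpha_{ij}-g_j\alpha_{ji}).
\]
The first factor is nonnegative. The second is nonpositive, since \eqref{eq.ts} and \eqref{eq.g} give $|g_i|\alpha_{ij}\le K|g_i|\alpha_{ji}\le g_j\alpha_{ji}$. Hence $\dot\ell\le0$.

Now let $\theta=0$ and let the graph be $K$-cut-balanced. Then $g\ge0$, and so
\[
\dot\ell\le\sum_{i,j}g_i\alpha_{ij}(M_j-M_i)=\sum_{m=1}^{N-1}(M_{m+1}-M_m)B_m,
\]
where $B_m=\sum_{i\le m<j}(g_i\alpha_{ij}-g_j\alpha_{ji})$. By \eqref{eq.cb} and \eqref{eq.g},
\begin{align*}
B_m&\le g_m\sum_{i\le m<j}\alpha_{ij}-g_{m+1}\sum_{i\le m<j}\alpha_{ji}\\
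&\le(Kg_m-g_{m+1})\sum_{i\le m<j}\alpha_{ji}\le0.
\end{align*}
Again $\dot\ell\le0$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm.ts}}\label{subsec.sched}

\begin{IEEEproof}[Proof of Theorem~\ref{thm.ts}]
By \eqref{eq.gauge} we may take $\rho=\one$. If $x(t)\to\xi\one$ with $\xi\ge0$, then Lemmas~\ref{lem.U} and~\ref{lem.lyap} give $\xi=U_1(\xi\one)\le U_1(\hat x)$. Thus $\Rts(\hat x,\one)\le U_1(\hat x)$.

For the converse, define a \emph{quarrel} of the ordered pair $(i,j)$ to be the graph whose only nonzero weights are $a_{ij}=-K$ and $a_{ji}=-1$. During a quarrel, $x_i-Kx_j$ is constant and $x_i+x_j$ decays exponentially. As its duration tends to infinity, its transition matrix tends to the map
\begin{equation}\label{eq.quarrel}
(x_i,x_j)\mapsto(qx_i-px_j,\ px_j-qx_i),
\end{equation}
which we call a \emph{complete} quarrel.

Take an ordered representation of $\hat x$ and a sorting sequence for its word. Starting from $x=\hat x$ and $z=M$, we perform the moves on $\sigma$ and the maps \eqref{eq.P} on $z$, and maintain the relations
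\begin{equation}\label{eq.book}
x_{k(i)}=\sigma_iz_i\qquad\forall i.
\end{equation}
Move $0$ changes the signs of both $\sigma_1$ and $z_1$, so it requires no interaction. Before a move $r\ge1$, the agents $i=k(r)$ and $j=k(r+1)$ have $x_i=z_r$ and $x_j=-z_{r+1}$. A complete quarrel of $(i,j)$ gives $x_i=u$ and $x_j=-u$, with $u$ as in \eqref{eq.P}. Exchanging $k(r)$ and $k(r+1)$ then restores \eqref{eq.book}.

In this process the letters travel with the agents, and a positive letter never becomes negative. After the quarrel of $(i,j)$, agent $i$ has a positive letter and a higher position than $j$. Their order can change only through another quarrel between them, which would require $i$ to have a negative letter. So no pair meets twice.

At the end $\sigma=\one$ and $x_{k(i)}=z_i$. We then use the static path
\begin{equation}\label{eq.path}
a_{k(i)k(i+1)}=K,\quad a_{k(i+1)k(i)}=1,\quad i\in1:(N-1).
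\end{equation}
It is cooperative and strongly connected, so it leads to consensus. It preserves $\sum_iw_ix_{k(i)}$, because $Kw_i=w_{i+1}$. The consensus value is therefore $\langle\one,z\rangle=U_1(\hat x)$.

Finally, replace each complete quarrel by a quarrel of duration $T$. The resulting graph is $K$-type-symmetric and ESC, and its consensus value tends to $U_1(\hat x)$ as $T\to\infty$. Since $\Rts\ge0$ by Lemma~\ref{lem.star}, this gives $\Rts(\hat x,\one)\ge U_1(\hat x)$. Undoing the gauge transformation gives the signs stated in the theorem.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm.unan}}

The maps $P_r$ with $r\ge1$ preserve $\langle\one,z\rangle$, whereas $P_0$ decreases it by $(1+\theta)z_1/Z$. Therefore
\begin{equation}\label{eq.loss}
U_\theta(x)=E(x)-\frac{1+\theta}Z\sum_l\gamma_l^\theta,
\end{equation}
where $\gamma_l^\theta$ is the first entry of the current vector in \eqref{eq.U} just before the $l$th application of $P_0$. By Lemma~\ref{lem.compare},
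\begin{equation}\label{eq.gamma}
0\le\gamma_l^1\le\gamma_l^0.
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm.unan}]
We compute $U_\theta(\rho)$ for both values of $\theta$. Here $M=\one$, and we may choose the word whose first $\nu$ letters are negative. Sort it in $\nu$ rounds, where round $l$ consists of the moves $l-1,l-2,\ldots,0$. Label the letters by their initial positions, and let the entries of $z$ travel with them. In round $l$, letter $l$ is exchanged with the letters $1,\ldots,l-1$, in this order, and then changes its sign.

For $1\le m<l$, let $f(m,l)$ be the common value of the letters $m$ and $l$ after their exchange. Put $f(0,l)=1$, and let $f(l,l)$ be the value of letter $l$ at the end of round $l$. By \eqref{eq.P},
\begin{equation}\label{eq.f}
\begin{aligned}
f(m,l)&=pf(m-1,l)+qf(m,l-1),\quad1\le m<l,\\
f(l,l)&=-\theta f(l-1,l).
\end{aligned}
\end{equation}
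Put $c_l^\theta=f(l-1,l)$ and $S_\nu^\theta=c_1^\theta+\ldots+c_\nu^\theta$. Then $\gamma_l^\theta=c_l^\theta$, so
\begin{equation}\label{eq.Usign}
U_\theta(\rho)=1-(1+\theta)S_\nu^\theta/Z.
\end{equation}
The maps \eqref{eq.P} do not increase $|z|_\infty$. Together with \eqref{eq.gamma}, this gives $0\le c_l^1\le c_l^0\le1$.

Consider a random walk that starts at $(l-1,l)$ and decreases its first coordinate by one with probability $p$, and its second with probability $q$. Stop it when the first coordinate vanishes or the two coordinates coincide. By \eqref{eq.f}, $c_l^\theta$ is the expected value of $f$ at the final point. A path ending at $(l-1-j,l-1-j)$, where $0\le j\le l-2$, has $j$ steps of the first kind and $j+1$ of the second, and it meets the diagonal only at its end. The number of such paths is the $j$th Catalan number, so their total probability is $\varphi_j$. All other paths end where $f=1$. Hence
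\begin{equation}\label{eq.rec}
c_l^\theta=1-\sum_{j=0}^{l-2}\varphi_j\,(1+\theta c_{l-1-j}^\theta).
\end{equation}
In particular $c_l^1=c_l$, and \eqref{eq.split} follows from \eqref{eq.Usign} and Theorem~\ref{thm.ts}.

Introduce the generating functions $G_\theta(s)=\sum_{l\ge1}c_l^\theta s^{l-1}$ and
\[
F(s)=\sum_{j\ge0}\varphi_js^{j+1}=\frac{1-\sqrt{1-4pqs}}{2p}.
\]
Equation \eqref{eq.rec} becomes
\[
G_\theta(s)=\frac{1-F(s)}{(1-s)(1+\theta F(s))}.
\]

Let $K>1$. The disk $|s|<1/(4pq)$ has radius greater than $1$. In it $F$ is analytic, $|F|\le1/(2p)<1$, and $F(1)=1/K$. The only singularity of $G_1$ in this disk is thus a simple pole at $s=1$, and $c_l$ tends to $(K-1)/(K+1)$ exponentially fast. Since $Z=(K^N-1)/(K-1)$, we obtain \eqref{eq.bK}.

Let $K=1$, and write $\eta=\sqrt{1-s}$. Then $G_0=1/\eta$ and $G_1=1/(\eta(2-\eta))$, so
\[
2G_1-G_0=\frac1{2-\eta}=\frac{1+(1-s)G_1}2.
\]
Divide by $1-s$ and compare the coefficients of $s^{\nu-1}$. Using also $G_0/(1-s)=(1-s)^{-3/2}$, we find for $\nu\ge1$ that
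\begin{equation}\label{eq.S}
2S_\nu^1-S_\nu^0=\frac{1+c_\nu}2,\qquad S_\nu^0=\frac{2\nu}{4^\nu}\binom{2\nu}\nu.
\end{equation}
As $Z=N$, this gives the first line of \eqref{eq.b1}. The second follows from Stirling's formula and the bound $0\le c_N\le c_N^0=4^{1-N}\binom{2N-2}{N-1}$.
\end{IEEEproof}

\subsection{Proofs of Theorem~\ref{thm.cb} and Corollary~\ref{cor.all}}

Write $y^{\sigma,\theta}$ for the vector in \eqref{eq.dual}. Lemma~\ref{lem.compare}, applied in the reverse order, and the fact that the maps \eqref{eq.P} do not increase $|z|_\infty$ give
\begin{equation}\label{eq.y}
y^{\sigma,1}\le y^{\sigma,0}\le\one.
\end{equation}
Regarding the word $\sigma$ as a vector of opinions, we also have $\langle y^{\sigma,\theta},\one\rangle=U_\theta(\sigma)$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm.cb}]
The three classes of protocols are nested, so Theorem~\ref{thm.ts} gives the first two inequalities in \eqref{eq.chain}. Lemmas~\ref{lem.U} and~\ref{lem.lyap}, together with \eqref{eq.gauge}, give $\Rd(\hat x,\rho)\le U_0(x)$. For the opposite inequality, repeat the construction of Subsection~\ref{subsec.sched} with $\theta=0$. Move $0$ is now realized by taking $A=0$ and damping only the agent $k(1)$, at unit rate, for a time $T$. As $T\to\infty$ its opinion tends to $0$, as \eqref{eq.book} requires.

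The inequalities $U_0\le E$ and \eqref{eq.factor} follow from \eqref{eq.loss} and \eqref{eq.gamma}. Finally, by \eqref{eq.y},
\begin{align*}
U_0(x)-U_1(x)&=\langle y^{\sigma,0}-y^{\sigma,1},M\rangle\\
&\le|x|_\infty\,(U_0(\sigma)-U_1(\sigma)).
\end{align*}
Let $K=1$, and let $\sigma$ have $\nu$ negative letters. The last difference vanishes if $\nu=0$. Otherwise it equals $(1+c_\nu)/(2N)\le1/N$, by \eqref{eq.Usign} and \eqref{eq.S}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor.all}]
Let $x=D_\rho\hat x$, so that $E(x)=E(\hat x)$. By \eqref{eq.y},
\[
E(x)-U_1(x)=\langle\one-y^{\sigma,1},M\rangle\le|x|_\infty(1-U_1(\sigma)).
\]
Since $c_l\ge0$, formula \eqref{eq.Usign} gives $U_1(\sigma)\ge U_1(-\one)=b_N$. It remains to apply Theorems~\ref{thm.ts} and~\ref{thm.cb}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm.budget}}

\begin{IEEEproof}[Proof of Theorem~\ref{thm.budget}]
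Let $\mu(t)$ be the mean opinion. For a symmetric graph,
\begin{align}
N\dot\mu&=-\sum_{i,j}a_{ij}^-(x_i+x_j),\label{eq.mu}\\
\frac d{dt}\sum_ix_i^2&=-\sum_{i,j}|a_{ij}|(x_i-x_j\sgn a_{ij})^2.\label{eq.energy}
\end{align}
Since $\sum_ix_i^2\ge N\mu^2$, equation \eqref{eq.energy} gives
\[
\int_0^t\sum_{i,j}a_{ij}^-(x_i+x_j)^2\,ds\le N(1-\mu(t)^2).
\]
Integrating \eqref{eq.mu} and applying the Cauchy--Schwarz inequality, we obtain
\[
N^2(1-\mu(t))^2\le Nh\cdot N(1-\mu(t)^2).
\]
If $\mu(t)<1$, this means that $1-\mu(t)\le h(1+\mu(t))$, which is \eqref{eq.budget}. Otherwise \eqref{eq.budget} is trivial.

For the converse, fix an integer $m\ge1$ and put
\[
\tau=\frac h{2m},\quad\lambda=\frac{1-e^{-2\tau}}2,\quad\delta=\frac{2\lambda}{1+(2m-1)\lambda}.
\]
An isolated symmetric edge $\{i,j\}$ of weight $-1$, acting for a time $\tau$, subtracts $\lambda(x_i+x_j)$ from both opinions.

Let $N\ge2m$. We use $N-2m+1$ steps, each of duration $\tau$. In step $n$, the agent $n+2m-r$ occupies \emph{place} $r\in1:2m$. The places $r$ and $2m+1-r$ are joined by symmetric edges of weight $-1$, and there are no other edges. From one step to the next, every active agent advances by one place, the agent at place $2m$ leaves, and a new one enters at place $1$. No agent is active in more than $2m$ steps, so $H[A]\le2m\tau=h$.

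Consider the auxiliary solution $\tilde x$ with $\tilde x_i(0)=1-(2m-i)\delta$ for $i\le2m$ and $\tilde x_i(0)=1$ for $i>2m$. At the beginning of the first step, place $r$ holds the value $1-(r-1)\delta$. Each pair then has the sum $2-(2m-1)\delta$, so every active opinion decreases by
\[
\lambda\,(2-(2m-1)\delta)=\delta.
\]
The same profile is therefore present at the beginning of every step. After the last step, $N-2m+1$ entries of $\tilde x$ equal $1-2m\delta$, and the others lie between this number and $1$.

The difference $x-\tilde x$ is a solution whose initial Euclidean norm does not depend on $N$. By \eqref{eq.energy} this norm does not increase, so the means of $x$ and $\tilde x$ differ by $O(N^{-1/2})$. Consequently the final mean of $x$ tends to $1-2m\delta$ as $N\to\infty$. A static connected symmetric cooperative graph turns this mean into the consensus value without adding hostility.

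As $m\to\infty$, we have $2m\lambda\to h$ and hence $1-2m\delta\to(1-h)/(1+h)$. It remains to choose first $m$ and then $N$ large enough.
\end{IEEEproof}

\section{Conclusions and related works}

Over cut-balanced ESC graphs, the type of modulus consensus is decided by the essential interactions alone \cite{PMC}. We have shown that the remaining interactions, even those confined to a bounded time interval, can change the value of the limit almost completely. For type-symmetric graphs we have found the set of possible limits, up to the endpoints of its segments. A single function $U_1$ gives the supremum of the ultimate modulus, certifies its optimality, and indicates a schedule that approaches it.

We have not determined when the endpoints are attained, nor the exact value of $\Rcb$ without damping. Example~2 shows that directed cycles can outperform all pairwise schedules. It would also be natural to confine the interactions to the edges of a given graph. Our upper bounds remain valid there, but exact optimization is known to be intricate already for unsigned averaging \cite{Hay,HH}.

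\end{document}
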